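# Uniform Shrinkage Gains for a Single Coefficient in Normal Random-Design Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that shrinkage can uniformly improve the estimate of one regression coefficient. The errors are normal and homoskedastic, and the regressor of interest follows a normal linear regression on $k$ controls. All parameters of both equations are unknown, and risk is averaged over the regressor. For sample size $n\ge k+5$, we show that the least squares coefficient is admissible if and only if $k\le1$.

The improvement is of first order when $k/n\to\alpha\in(0,1)$. We give an explicit average of the long and short regressions whose finite sample mean squared error is below that of least squares at every parameter value. When the controls are irrelevant in both equations, it asymptotically recovers more than three quarters of the variance lost by including them. We also derive the local minimax bound for this problem, and show that the same estimator attains the best possible risk reduction up to a constant factor, simultaneously over a wide range of neighborhoods.

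## 1 Introduction

A regression is often run to learn one coefficient, and the other regressors are there as controls. The researcher can keep the controls (the long regression), drop them (the short regression), or compromise. The accepted view is that every compromise has a cost. With fixed regressors and normal errors the long regression coefficient is admissible, so an estimator which does better for some parameter values does worse for others.

Shrinkage theory appears to agree. Hansen (2016) shows that averaging unrestricted and restricted maximum likelihood estimators reduces asymptotic risk everywhere, and that the reduction is locally minimax in high dimensions. Regressions with many controls are one of his motivating examples. But his effective shrinkage dimension must exceed two, and it is at most the number of parameters of interest. For a single coefficient the theory offers no gain.

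We show that this restriction disappears once the sampling variation of the regressor is taken into account. Three restrictions suffice, even with one parameter of interest. We work in the normal regression model, with a regressor of interest which has an unknown normal linear regression on $k$ controls. This includes random sampling from an unknown multivariate normal distribution. There are three main results.

First, least squares is inadmissible for the single coefficient whenever $k\ge2$ and $n-k\ge3$. It is admissible when $k\le1$ and $n-k\ge5$. Thus in a regression on a constant and two or more jointly normal regressors, all the slopes can be improved at once, each in its own mean squared error (MSE).

Second, the gain is large when there are many controls. We construct a weighted average of the long and short regressions which dominates the long regression in finite samples. If $k/n\to\alpha\in(0,1)$ and the controls are irrelevant in both equations, its proportional reduction in MSE is asymptotically at least $0.764\alpha$. The short regression achieves $\alpha$ at this point, but has unbounded risk elsewhere.

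Third, we find the local minimax bound for the single coefficient. A non-vanishing gain is possible on neighborhoods where the noncentrality parameters of the controls are of order $\sqrt k$. On neighborhoods with radii $c_1\sqrt k$ and $c_2\sqrt k$, where $1\le c_1,c_2\le\sqrt k$, the best gain that can be guaranteed has order $1/(c_1c_2)$. One estimator attains this order on all of them while dominating least squares everywhere.

The source of the gain is simple. Omitted variable bias is an inner product of the effects of the controls on the outcome and on the regressor. It is therefore bounded by the product of their norms. The norms can be estimated from overall measures of fit, which carry information separate from the difference between the two coefficient estimates. The work lies in making this argument exact when the norms and both variances are unknown.

The theory has four limitations. Risk is averaged over the regressor of interest, as it must be in view of conditional admissibility. The outcome errors are normal and homoskedastic. The first-order gains use the normal model for the regressor: with many controls we also prove dominance for bounded regressors, such as binary treatments under overlap, but the gain established there is small. Finally, our dominating estimator matches the minimax gain in order but not in its constant.

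The closest earlier result is the ancillarity paradox of Brown (1990). He showed that the least squares intercept is inadmissible when there are at least two normal regressors whose mean is known, and he noted antecedents in Baranchik (1973) and in work of Takada. Spiess (2017) obtained dominance for a treatment coefficient with at least three controls when treatment is exogenous to the controls. In both results the population relation between the regressor of interest and the controls is known. Here it is unknown and may be arbitrarily strong, as in observational data. To our knowledge, dominance has not previously been established in this case.

Stein (1960), Baranchik (1973) and Dicker (2011) study random regressors under a loss which aggregates all the coefficients. Nuisance parameters are known to cause inadmissibility in some other scalar problems, including a normal variance (Stein, 1964) and one coordinate of certain location families (Berger, 1976). We share with Stein (1964) the idea that a noncentral sum of squares carries one-sided information.

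For one coefficient with fixed regressors, Magnus and Durbin (1999) reduce the averaging problem to the estimation of a normal mean, and we use their reduction. Hjort and Claeskens (2003) and Armstrong, Kline and Sun (2025) study the resulting trade-offs. Li and Müller (2021) improve inference by imposing a bound on the explanatory power of many controls. Our dominance results impose no such bound.

Section 2 presents the model and Section 3 the estimators. Section 4 settles admissibility. Section 5 treats many controls, Section 6 gives the minimax bound, and Section 7 considers bounded regressors. Proofs are in the appendix.

## 2 Model

We observe $n$-vectors $y$ and $x$ and an $n\times k$ matrix $Z$ of rank $k$, with

$$y=x\beta+Z\gamma+e,\qquad x=Z\delta+v. \tag{1}$$

**Assumption 1** *The matrix $Z$ is fixed, $e\sim\mathrm N(0,\sigma^2I_n)$ and $v\sim\mathrm N(0,\omega^2I_n)$ are independent, and $N=n-k\ge3$. The parameter $\theta=(\beta,\gamma,\delta,\sigma,\omega)$ is unknown and unrestricted apart from $\sigma,\omega>0$.*

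An intercept counts as a control. If $Z$ is random and the assumption holds conditionally on it, our dominance results hold conditionally and hence unconditionally.

### 2.1 Parameter of Interest and Risk

The parameter of interest is $\beta$. Let $P$ be the projection on the columns of $Z$, and set

$$S=x'(I-P)x,\qquad \rho=1-S/x'x .$$

The least squares and maximum likelihood estimator is $\widehat\beta=x'(I-P)y/S$. Its MSE is $\sigma^2/\{\omega^2(N-2)\}$. We define the **gain** of an estimator $T$ as

$$\Delta(\theta,T)=1-\frac{\mathbb E_\theta(T-\beta)^2}{\mathbb E_\theta(\widehat\beta-\beta)^2}.$$

The strength of the controls is measured by the noncentrality parameters

$$\mu_x=\|Z\delta\|^2/\omega^2,\qquad \mu_y=\|Z\gamma\|^2/\sigma^2 .$$

### 2.2 Shrinkage Direction

We consider two restrictions. In each, $p$ is the number of restricted coefficients and $\widetilde\beta$ is the restricted estimator.

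- **Exclusion:** $\gamma=0$. Here $p=k$ and $\widetilde\beta=x'y/x'x$. Set $\phi=\rho$.
- **Full shrinkage:** $(\beta,\gamma)=0$. Here $p=k+1$ and $\widetilde\beta=0$. Set $\phi=1$.

Neither restriction is assumed true. Controls which are to appear in both regressions can be partialled out first, with $n$ and $k$ reduced accordingly.

## 3 Estimation

Let $R$ be the residual sum of squares of the long regression, and let $D$ be its increase when the restriction is imposed. Define

$$\widehat\sigma^2=\frac R{N+1},\qquad t=(\widetilde\beta-\widehat\beta)\sqrt{S/\phi},\qquad W=D-t^2 .$$

Thus $t/\sigma$ is the Hausman statistic for $\beta$, and $W$ is the remaining evidence against the restriction. Our estimators take the averaging form used by Hansen (2016),

$$\widehat\beta^*=(1-\lambda)\widehat\beta+\lambda\widetilde\beta, \tag{2}$$

but with different weights $\lambda=\lambda(t,W,R,\rho)$. The weights are invariant to the scales of $y$ and $x$, so we may set $\sigma=\omega=1$ when calculating gains. Define the reweighted expectation $\widetilde{\mathbb E}f=(N-2)\mathbb E(f/S)$. It changes the law of $S$ from $\chi^2_N$ to $\chi^2_{N-2}$.

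**Lemma 1** *Let Assumption 1 hold with $\sigma=\omega=1$. Given $x$, the statistics $t\sim\mathrm N(\xi,1)$, $W\sim\chi^2_{p-1}(\eta)$ and $R\sim\chi^2_{N-1}$ are independent, where $\xi$ and $\eta$ depend on $x$ and $\theta$. Suppose $g=\lambda t$ has a bounded continuous derivative in $t$ for almost every $(W,R,\rho)$, and $\widetilde{\mathbb E}[\phi(g^2+|\partial_tg|)]<\infty$. Then*

$$\Delta(\theta,\widehat\beta^*)=\widetilde{\mathbb E}\left[\phi\,(2\partial_tg-g^2)\right]. \tag{3}$$

For fixed $x$ this is a one-dimensional normal mean problem, and no uniform gain is available. Our results rest on the joint distribution of $\xi$ and $\eta$ as $x$ varies.

## 4 Finite Sample Risk

A short calculation shows why a gain is possible. Take full shrinkage with $k\ge5$ and $\lambda=\tau\widehat\sigma^2/W$. Here $W=\|Py\|^2$ is $(1+\beta^2)$ times a noncentral $\chi^2_k$ variable, and $\lambda$ is independent of $\widehat\beta$. The change in MSE is

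$$-\frac{2\,\mathbb E\lambda}{N-2}+\Big(\beta^2+\frac1{N-2}\Big)\mathbb E\lambda^2,
\qquad\text{where}\qquad
\frac{\mathbb E\lambda^2}{\mathbb E\lambda}\le\frac{\tau}{(1+\beta^2)(k-4)} .$$

It is negative for every $\theta$ if $0<\tau<2(k-4)/(N-2)$. A large $\beta$ makes $W$ large whatever the value of $\gamma$, since a fixed $\gamma$ cannot cancel the random part of $x$.

Reaching the exact threshold requires a weight which also depends on $t$. Set

$$\kappa=\frac{3(N+p-3)}{2(p-1)},\qquad \varepsilon=\frac1{128\,\kappa^{3/2}},\qquad 
\lambda_0=\frac{\tau\widehat\sigma^2}{W^{(1-\varepsilon)/2}D^{(1+\varepsilon)/2}} .$$

**Theorem 1** *Under Assumption 1, take either restriction with $p\ge3$, and let $0<\tau\le\varepsilon^2/(16\kappa^2)$. The estimator (2) with weight $\lambda_0$ satisfies $\Delta(\theta,\widehat\beta^*)>0$ for every $\theta$.*

The constants in Theorem 1 are very conservative. They serve to locate the threshold, and practical weights are given in the next section.

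Call $T$ *equivariant* if replacing $y$ by $y+cx$ adds $c$ to $T$. Under the exclusion restriction our estimators are equivariant, so they favor no particular value of $\beta$.

**Theorem 2** *Let Assumption 1 hold with $N\ge5$. Suppose that $k\le1$, or that $k=2$ and $T$ is equivariant. If $\Delta(\theta,T)\ge0$ for every $\theta$, then $T=\widehat\beta$ almost surely.*

For $N\ge5$, therefore, least squares is admissible exactly when $k\le1$. It is admissible among equivariant estimators exactly when $k\le2$.

**Corollary 1** *Suppose an outcome and $j\ge2$ regressors are randomly sampled from an unknown nonsingular multivariate normal distribution, and $n\ge j+3$. In the regression with an intercept, there is an estimator of the slope vector each of whose components has strictly smaller MSE than its least squares counterpart, at every parameter value.*

This follows by applying Theorem 1 with full shrinkage to each slope in turn, using the constant and the other regressors as controls. Unlike James–Stein estimation, it involves no trade-off across coefficients.

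## 5 High Dimensional Shrinkage

From now on we use the exclusion restriction. The fit of the controls in the two equations is summarized by

$$\Lambda_1=1-\rho,\qquad \Lambda_2=\frac R{R+W}.$$

Fix an integer $s\ge1$ with $4s<k-1$. Write $(z)_i=z(z+1)\cdots(z+i-1)$, and define the known constants

$$a=\frac{n-2}2,\qquad b=\frac{N-2}2,\qquad m=a+2s,\qquad K=\frac{4(b+2s)}{a(k-1-4s)},$$

$$M_{i,j}=\frac{(b)_i\,(b+\frac12)_j}{(a+1)_i\,(a)_j},\qquad 
A=\Big(1+\frac1{2m}\Big)^{s}\sup_{u\ge0}\frac{1+Ku^2}{(1+u/m)^{2s}} .$$

The proposed weight on the short regression is

$$\lambda_1=\tau\,\frac{M_{s,s}}{M_{2s,2s}}\,(\Lambda_1\Lambda_2)^s,\qquad \tau=\min\{1,2/A\}. \tag{4}$$

This resembles a likelihood ratio weight for excluding the controls from both equations, but the exponent is much smaller than $n/2$. For the asymptotic results we take

$$n\to\infty,\qquad \frac kn\to\alpha\in(0,1),\qquad s=\Big\lceil\tfrac14\sqrt{nN/k}\Big\rceil . \tag{5}$$

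**Theorem 3** *Under Assumption 1, for any integer $s\ge1$ with $4s<k-1$, the estimator (2) with weight $\lambda_1$ satisfies $\Delta(\theta,\widehat\beta^*)>0$ for every $\theta$. At $\mu_x=\mu_y=0$,*

$$\Delta(\theta,\widehat\beta^*)=\frac k{n-2}\,\tau(2-\tau)\,\frac{M_{s,s}^2}{M_{2s,2s}} . \tag{6}$$

*Under (5), $\tau\to\tau_\infty=2/\max_{z\ge0}(1+z^2)e^{-z/2}\approx0.866$. Along any parameter sequence with $\frac12(\mu_x+\mu_y)\sqrt{N/(nk)}\to\zeta<\infty$,*

$$\liminf\Delta(\theta,\widehat\beta^*)\ \ge\ \alpha\,\tau_\infty\,e^{-1/4-\zeta/2}\left[2-\tau_\infty(1+\zeta^2)e^{-\zeta/2}\right]. \tag{7}$$

*At $\zeta=0$ the right side exceeds $0.764\,\alpha$.*

For example, $n=200$ and $k=100$ give $s=4$ and $\tau\approx0.54$. The reduction (6) is then above 29%, compared with about 51% for the short regression. There is no parameter value at which this reduction is paid for.

When $\lambda$ does not depend on $t$, equation (3) reads

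$$\Delta=\widetilde{\mathbb E}\left[\rho\{2\lambda-(1+\xi^2)\lambda^2\}\right]. \tag{8}$$

Replacing $\lambda$ by $\min\{\lambda,1\}$ cannot reduce this expression. The estimator can therefore be taken to lie between the long and short regression estimates.

## 6 Minimax Risk

Following Hansen (2016), we ask how much any estimator can gain uniformly on a neighborhood of the restricted model. The neighborhoods now have two radii:

$$\mathbf H(c_1,c_2)=\{\theta:\ \mu_x\le c_1\sqrt k,\ \ \mu_y\le c_2\sqrt k\}.$$

The local minimax gain is

$$\Delta_n^*(c_1,c_2)=\sup_T\ \inf_{\theta\in\mathbf H(c_1,c_2)}\Delta(\theta,T).$$

The supremum includes estimators which know the radii and behave badly outside the neighborhood.

Let $\varrho(\ell)$ be the minimax MSE for estimating $\xi\in[-\ell,\ell]$ from one $\mathrm N(\xi,1)$ observation (Casella and Strawderman, 1981). It satisfies $1-\varrho(\ell)\sim\pi^2/\ell^2$ as $\ell\to\infty$ (Bickel, 1981).

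**Theorem 4** *Let Assumption 1 hold. If $N\ge5$ and $0<c_1,c_2\le\sqrt k$, then*

$$\Delta_n^*(c_1,c_2)\le\frac{9\pi^2k}{(N-4)\,c_1c_2}+N(2/e)^{k/2}. \tag{9}$$

*If $n\to\infty$ with $k/n\to\alpha\in(0,1)$ and $c_1,c_2>0$ are fixed, then*

$$\Delta_n^*(c_1,c_2)\to\alpha\left[1-\varrho\Big(\sqrt{(1-\alpha)c_1c_2}\Big)\right]. \tag{10}$$

Equation (10) is the single-coefficient counterpart of Hansen's bound, with $n$ and $k$ growing together. The scale is different. His gains persist when the noncentrality is proportional to the number of restrictions. If both noncentralities may be that large, (9) shows that only a gain of order $1/n$ can be guaranteed for one coefficient.

To attain the order in (9) without knowing the radii, we combine several exponents. Let $\mathcal S=\{1,2,4,\dots\}\cap[1,s]$ and

$$\lambda_2=\frac1\Xi\sum_{i,j\in\mathcal S}\frac{ij}{M_{i,j}}\Lambda_1^i\Lambda_2^j,\qquad 
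\Xi=e^{2s^2/b}\left\{4s^2+2Km(2m+s)\right\}.$$

**Theorem 5** *Under Assumption 1, let $\widehat\beta^*$ use the weight $\min\{1,\,0.99\lambda_1+0.01\lambda_2\}$.*

1. *For any integer $s\ge1$ with $4s<k-1$, $\Delta(\theta,\widehat\beta^*)>0$ for every $\theta$.*
2. *Under (5), $\liminf\Delta(\theta,\widehat\beta^*)>0.75\,\alpha$ at $\mu_x=\mu_y=0$.*
3. *Under (5), there is a constant $C_\alpha>0$ such that, for all large $n$ and all $1\le c_1,c_2\le\sqrt k$,*

$$\inf_{\theta\in\mathbf H(c_1,c_2)}\Delta(\theta,\widehat\beta^*)\ \ge\ \frac{C_\alpha}{c_1c_2}.$$

By (9), this estimator secures a fixed fraction of the local minimax gain on every one of these neighborhoods. Not knowing the radii, and having to dominate least squares everywhere, together cost at most a constant factor.

## 7 Bounded Regressors

Dominance does not require a normal regressor or a linear first stage. The next result covers binary treatments with arbitrary unknown propensity scores, provided that they are bounded away from zero and one by a known amount.

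**Theorem 6** *Let $y=x\beta+Z\gamma+e$, with $Z$ fixed and $e\sim\mathrm N(0,\sigma^2I_n)$ independent of $x$. Suppose the $x_i$ are independent, $|x_i|\le1$, and $\operatorname{var}(x_i)\ge v_*$ for a known $v_*>0$. Let $k/n\to\alpha\in(0,1)$, and use (2) with the exclusion restriction and*

$$\lambda=1\{S\ge v_*N/2\}\,\frac{\widehat\sigma^2}{t^2+LW},\qquad L=\frac{180\,n}{v_*(k-1)} .$$

*For all large $n$, simultaneously for every $Z$, every such distribution of $x$ and every $(\beta,\gamma,\sigma)$,*

$$\mathbb E\left[(\widehat\beta^*-\beta)^2-(\widehat\beta-\beta)^2\right]<0 .$$

The integrand is taken to be zero when $\lambda=0$. This includes the samples in which least squares is undefined.

## 8 Conclusion

In normal regression with a normally distributed regressor, a single least squares coefficient can be uniformly improved once there are two controls. No knowledge of the confounding is needed. With proportionally many controls the improvement is of first order near the model in which the controls are irrelevant, and one explicit estimator attains the order of the local minimax gain.

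Several questions remain. We have not found the largest gain at $\mu_x=\mu_y=0$ which is compatible with dominance. Heteroskedastic errors, inference, and nonlinear likelihoods with many nuisance parameters are also left open.

## 9 Appendix

Unless stated otherwise, $\sigma=\omega=1$. We use three standard facts.

**(F1)** A $\chi^2_d(\eta)$ variable is $\chi^2_{d+2I}$ with $I\sim\text{Poisson}(\eta/2)$. Its density divided by the central density is nondecreasing.

**(F2)** For independent central chi-squares $U_1,U_2$, the ratio $U_1/(U_1+U_2)$ is beta distributed and independent of the sum.

**(F3)** Reweighting a distribution on the line by a nonnegative nondecreasing function cannot raise the mean of a nonincreasing function.

Let $Q$ be an orthonormal basis for the columns of $Z$. Set $X=Q'x$, $\bar\gamma=Q'Z\gamma$ and $\bar\delta=Q'Z\delta$. Then $X\sim\mathrm N(\bar\delta,I_k)$ is independent of $S$ under both $\mathbb E$ and $\widetilde{\mathbb E}$.

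For the exclusion restriction, let $X_1$ be the coordinate of $X$ along $\bar\gamma$, using any fixed direction if $\bar\gamma=0$. Set $V=\|X\|^2-X_1^2$. Then $V$ is noncentral $\chi^2_{k-1}$, and $X_1,V,S$ are independent.

**Proof of Lemma 1:** Condition on $x$. Under exclusion, $\widetilde\beta-\widehat\beta=u'y$, where

$$u=x/x'x-(I-P)x/S,\qquad u'x=0,\qquad \|u\|^2=\rho/S .$$

The column space of $(x,Z)$ is the orthogonal sum of the span of $x$, the span of $u$, and the part of the column space of $Z$ orthogonal to $Px$. The statistic $t$ is the coordinate of $y$ along $u$, and $W$ is the squared length of its projection on the third subspace. This gives the stated distributions, with

$$\xi^2=\mu_y(1-\rho)\frac{X_1^2}{\|X\|^2},\qquad \eta=\mu_y\frac V{\|X\|^2},\qquad \xi^2+\eta=\mu_y\frac{S+V}{S+V+X_1^2}. \tag{11}$$

Moreover

$$\widehat\beta-\beta=x'e/x'x-\sqrt{\rho/S}\,(t-\xi), \tag{12}$$

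where $x'e$ has mean zero and is independent of $(t,W,R)$.

Under full shrinkage, $t=-\sqrt S\,\widehat\beta$ and $W=\|Py\|^2$. Hence

$$\xi^2=\beta^2S,\qquad \eta=\|\beta X+\bar\gamma\|^2,\qquad \widehat\beta-\beta=-(t-\xi)/\sqrt S . \tag{13}$$

In both cases $\widehat\beta^*-\widehat\beta=\sqrt{\phi/S}\,g$. The identity of Stein (1981), applied in $t$, gives

$$\mathbb E\left[(\widehat\beta-\beta)^2-(\widehat\beta^*-\beta)^2\mid x\right]=\frac\phi S\,\mathbb E\left[2\partial_tg-g^2\mid x\right]. \tag{14}$$

Take expectations and multiply by $N-2$. ■

The proof of Theorem 1 uses the following bound. Put $B=W/D$ and $\mathbb E^*f=\widetilde{\mathbb E}(f\phi/D)/\widetilde{\mathbb E}(\phi/D)$. The denominator is finite when $p\ge3$.

**Lemma 2** *If $p\ge3$ and $0<z<1$, then $\mathbb E^*B^{-z}\le(1-z)^{-2}\kappa^z$ for every $\theta$.*

**Proof:** Log-convexity of the gamma function gives $\Gamma(c+z)\le c^z\Gamma(c)$ for $c>0$ and $0<z<1$. If $Y\sim\text{Beta}(c,c')$ with $c\ge1$, it follows that

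$$\mathbb EY^{-z}=\frac{\Gamma(c+1-z)}{(c-z)\Gamma(c)}\cdot\frac{\Gamma(c+c')}{\Gamma(c+c'-z)}\le\frac1{1-z}\Big(\frac{c+c'}c\Big)^z. \tag{15}$$

Given $x$, let $I$ and $I'$ be the Poisson indices of $W$ and $t^2$ in (F1), and let $L=I+I'$. Given the indices, $B$ is independent of $D$, and the law of $D$ depends only on $L$. By (15),

$$\mathbb E(B^{-z}\mid x,I,I')\le\frac1{1-z}\Big(\frac{p+2L}{p-1+2I}\Big)^z\le\frac1{1-z}\Big(\frac32\cdot\frac{L+1}{I+1}\Big)^z .$$

Given $x$ and $L$, the index $I$ is binomial with success probability $q=\eta/(\xi^2+\eta)$, where we set $q=1$ if $\xi=0$. Thus $\mathbb E[(L+1)/(I+1)\mid x,L]\le1/q$. Jensen's inequality yields

$$\mathbb E^*B^{-z}\le(1-z)^{-1}(3/2)^z\,\mathbb E^*q^{-z}. \tag{16}$$

Under full shrinkage with $\beta=0$ we have $q=1$, and the lemma follows. Under full shrinkage with $\beta\ne0$, define $V=\|X+\bar\gamma/\beta\|^2$. In every remaining case $V$ is then noncentral $\chi^2_{p-1}$ and independent of $S$. By (11) and (13), $q\ge U:=V/(S+V)$.

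Condition on $S+V$, and also on $X_1$ under exclusion. Then $\xi^2+\eta$ is fixed, and so is $\mathbb E(1/D\mid x)$. The factor $\phi$ is nondecreasing in $U$. By (F1) and (F2), the conditional law of $U$ under $\mathbb E^*$ is $\text{Beta}(\frac{p-1}2,\frac{N-2}2)$ reweighted by a nondecreasing function. By (F3) and (15),

$$\mathbb E^*q^{-z}\le\frac1{1-z}\Big(\frac{N+p-3}{p-1}\Big)^z .$$

Combine this with (16). ■

**Proof of Theorem 1:** Write $g=\tau\widehat\sigma^2h$, with $h=tW^{-(1-\varepsilon)/2}D^{-(1+\varepsilon)/2}$. Then

$$D\,\partial_th=B^{-(1-\varepsilon)/2}\{B-\varepsilon(1-B)\},\qquad Dh^2=B^{-(1-\varepsilon)}(1-B).$$

Lemma 2 supplies the integrability required in Lemma 1. Since $\mathbb E\widehat\sigma^2=\mathbb E\widehat\sigma^4=(N-1)/(N+1)$, the gain is a positive multiple of

$$\mathbb E^*\left[D(2\partial_th-\tau h^2)\right]>2\,\mathbb E^*B-2\varepsilon\,\mathbb E^*B^{-1/2}-\tau\,\mathbb E^*B^{-(1-\varepsilon)} .$$

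Lemma 2 gives $\mathbb E^*B^{-1/2}\le4\sqrt\kappa$ and $\mathbb E^*B^{-(1-\varepsilon)}\le\kappa/\varepsilon^2$. By Jensen's inequality, $\mathbb E^*B\ge(\mathbb E^*B^{-1/2})^{-2}\ge1/(16\kappa)$. The right side is therefore at least

$$\frac1{8\kappa}-8\varepsilon\sqrt\kappa-\frac{\tau\kappa}{\varepsilon^2}=\frac1{16\kappa}-\frac{\tau\kappa}{\varepsilon^2}\ge0 .\qquad\blacksquare$$

**Proof of Theorem 2:** We use the method of Blyth (1951), in the form given by Brown and Hwang (1982). Fix $\delta=0$. Put $f=T-\widehat\beta$ and $\widehat\delta=(Z'Z)^{-1}Z'x$. The hypothesis implies that $\mathbb Ef^2$ is bounded and that

$$\mathbb Ef^2+2\,\mathbb Ef(\widehat\beta-\beta)\le0 . \tag{17}$$

If $k\le1$, let $\vartheta=(\beta,\gamma)$, and let $p_\vartheta$ be the density of $y$ given $x$. Then $\widehat\beta-\beta=d'\nabla\log p_\vartheta$, with $d=(1,-\widehat\delta')'/S$.

If $k=2$ and $T$ is equivariant, $f$ depends on $y$ only through $M_xy$, where $M_x=I-xx'/x'x$. Let $\vartheta=\gamma$, and let $p_\vartheta$ be the density of $M_xy$ given $x$. The first term in (12) is uncorrelated with $f$. Since $u=M_xZ\widehat\delta/S$, the second term equals $d'\nabla\log p_\vartheta$, with $d=-\widehat\delta/S$.

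In both cases $\dim\vartheta\le2$, and $\mathbb E\|d\|^2$ is a finite constant because $N\ge5$. Let

$$\psi(\vartheta)=\min\{1,(1-\log\|\vartheta\|/\log r)_+\},$$

so that $\int\|\nabla\psi\|^2\to0$ as $r\to\infty$. Integrate (17) against $\psi^2$ and integrate by parts in $\vartheta$. This gives $\int\psi^2\,\mathbb Ef^2\le4\int\psi\,\mathbb E(f\,d'\nabla\psi)$. By the Cauchy–Schwarz inequality,

$$\int_{\|\vartheta\|\le1}\mathbb Ef^2\le\int\psi^2\,\mathbb Ef^2\le16\,\mathbb E\|d\|^2\int\|\nabla\psi\|^2\longrightarrow0 .$$

The distributions in the model are mutually absolutely continuous, so $f=0$ almost surely. ■

Theorems 3 and 5 use a mixture representation under $\widetilde{\mathbb E}$. Let $J_1,J_2$ be the Poisson indices of $X_1^2$ and $V$, so that $J=J_1+J_2\sim\text{Poisson}(\mu_x/2)$. Given these indices,

$$C=V/\|X\|^2\sim\text{Beta}\big(\tfrac{k-1}2+J_2,\ \tfrac12+J_1\big)$$

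is independent of $\rho$, by (F2). Let $I\sim\text{Poisson}(\mu_yC/2)$ be the index of $W$. Given $(I,J)$, the variables

$$\Lambda_1\sim\text{Beta}\big(b,\tfrac k2+J\big),\qquad \Lambda_2\sim\text{Beta}\big(b+\tfrac12,\tfrac{k-1}2+I\big)$$

are independent. Write $\rho_J=\widetilde{\mathbb E}(\rho\mid I,J)$ and $\overline{\mathbb E}f=\widetilde{\mathbb E}(\rho f\mid I,J)/\rho_J$. Then

$$\rho_J=\frac{k/2+J}{a+J}\ge\frac k{n-2},\qquad 
\overline{\mathbb E}\,\Lambda_1^i\Lambda_2^j=\frac{(b)_i\,(b+\frac12)_j}{(a+1+J)_i\,(a+I)_j}. \tag{18}$$

The next lemma is the finite sample form of the bound on omitted variable bias. It replaces $\xi^2$ by a product of the two indices.

**Lemma 3** *Let $\lambda$ be a polynomial in $(\Lambda_1,\Lambda_2)$ with nonnegative coefficients and degree at most $s$ in each variable, where $4s<k-1$. Then*

$$\Delta(\theta,\widehat\beta^*)\ge\widetilde{\mathbb E}\Big[\rho_J\Big\{2\,\overline{\mathbb E}\lambda-\big(1+KI(J+\tfrac12)\big)\overline{\mathbb E}\lambda^2\Big\}\Big]. \tag{19}$$

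**Proof:** By (8), it suffices to show for $0\le i,j\le2s$ that

$$\widetilde{\mathbb E}\left[\rho\Lambda_1^i\Lambda_2^j\,\xi^2\right]\le K\,\widetilde{\mathbb E}\left[\rho\Lambda_1^i\Lambda_2^j\,I(J+\tfrac12)\right]. \tag{20}$$

For the rest of this proof, $\mathrm E$ denotes $\widetilde{\mathbb E}$ conditional on $(J_1,J_2)$. Under it, $\Lambda_1$ is independent of $(C,I,\Lambda_2)$. By (11), $\xi^2=\mu_y\Lambda_1(1-C)$. The beta moments give

$$\mathrm E\,\rho\Lambda_1^{i+1}=\frac{b+i}{a+1+J+i}\,\mathrm E\,\rho\Lambda_1^i\le\frac{b+2s}{m}\,\mathrm E\,\rho\Lambda_1^i . \tag{21}$$

Put $f(I)=(b+\frac12)_j/(a+I)_j$ and $h(c)=\mathrm E[f(I)\mid C=c]=\mathrm E[\Lambda_2^j\mid C=c]$. For $I\ge1$,

$$\frac{f(I-1)}{f(I)}=1+\frac j{a+I-1}\le\frac ma . \tag{22}$$

Differentiating the Poisson probabilities, and using the equality in (22) with $a\ge1$, we obtain

$$c\,h'(c)=\mathrm E\left[I\{f(I)-f(I-1)\}\mid C=c\right]\ge-j\,h(c).$$

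Hence $c^{2s}h(c)$ is nondecreasing. Apply (F3) to the decreasing function $(1-c)/c$:

$$\frac{\mathrm E\,(1-C)h(C)}{\mathrm E\,Ch(C)}\le\frac{\mathrm E\,(1-C)C^{-2s}}{\mathrm E\,C^{1-2s}}=\frac{1+2J_1}{k-1+2J_2-4s}\le\frac{1+2J}{k-1-4s}. \tag{23}$$

Finally, shifting the Poisson index and using (22),

$$\mu_y\,\mathrm E\,Ch(C)=2\,\mathrm E\,If(I-1)\le\frac{2m}a\,\mathrm E\,I\Lambda_2^j . \tag{24}$$

Multiplying (21), (23) and (24), and averaging over $(J_1,J_2)$, gives (20). ■

**Proof of Theorem 3:** By (18),

$$\frac{\overline{\mathbb E}\lambda_1^2}{\overline{\mathbb E}\lambda_1}
=\tau\,\frac{(a+1+s)_s\,(a+s)_s}{(a+1+s+J)_s\,(a+s+I)_s}
\le\tau\Big(1+\frac Im\Big)^{-s}\Big(1+\frac Jm\Big)^{-s}. \tag{25}$$

Let $u=\{I(J+\frac12)\}^{1/2}$. Then

$$\Big(1+\frac1{2m}\Big)\Big(1+\frac Im\Big)\Big(1+\frac Jm\Big)\ge\Big(1+\frac Im\Big)\Big(1+\frac{J+1/2}m\Big)\ge\Big(1+\frac um\Big)^2 .$$

It follows that $(1+Ku^2)\overline{\mathbb E}\lambda_1^2\le\tau A\,\overline{\mathbb E}\lambda_1\le2\,\overline{\mathbb E}\lambda_1$. The integrand in (19) is thus nonnegative. When $I=0$ it is positive, because (25) is at most one. This event has positive probability, so $\Delta>0$.

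If $\mu_x=\mu_y=0$, then $\xi=0$ and $I=J=0$. Equations (8) and (18) give (6).

Now assume (5). In the definition of $A$, substitute $u=mz/(4s)$. We have $Km^2/(16s^2)\to1$, and $(1+z/(4s))^{-2s}\to e^{-z/2}$ locally uniformly. For $s\ge2$ the latter function is at most $(1+z/8)^{-4}$, which controls large $z$. Hence

$$A\to\max_{z\ge0}(1+z^2)e^{-z/2}.$$

The maximum is attained at $z=2+\sqrt3$ and is approximately $2.310$.

Expanding the logarithm of each factor gives

$$\log\frac{M_{s,s}^2}{M_{2s,2s}}=-\frac{2s^2}b+\frac{2s^2}a+o(1)\to-\frac14 .$$

Along the stated parameter sequences, $\mu_x+\mu_y=O(\sqrt n)$ and $\widetilde{\mathbb E}(1-C)\le(1+\mu_x)/k\to0$. Therefore $I+J=(\mu_x+\mu_y)/2+o_p(\sqrt n)$ and $s(I+J)/a\to_p\zeta/2$. By (18) and (25),

$$\rho_J\to_p\alpha,\qquad \overline{\mathbb E}\lambda_1\to_p\tau_\infty e^{-1/4-\zeta/2},\qquad \overline{\mathbb E}\lambda_1^2/\overline{\mathbb E}\lambda_1\to_p\tau_\infty e^{-\zeta/2}.$$

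Also $KI(J+\frac12)\le K(I+J+\frac12)^2/4\to_p\zeta^2$. Fatou's lemma applied to (19) proves (7). ■

**Proof of Theorem 4:** We construct a prior under which the variation explained by the controls reveals nothing about a small shift in $\beta$.

Take $w_1,w_2>0$ and $h=\sqrt{w_1w_2}$. Write $\beta=\beta_0+\beta_1$, with $\beta_0$ and $\beta_1$ independent and $|\beta_1|\le h$. Given these, draw the pairs $(\bar\delta_l,\ \bar\gamma_l+\beta_1\bar\delta_l)$, for $l=1,\dots,k$, independently from

$$\mathrm N\left(0,\begin{pmatrix}w_1&-\beta_1\\-\beta_1&w_2+h^2-\beta_1^2\end{pmatrix}\right).$$

This matrix is positive semidefinite. With $Y=Q'y$, the pairs $(X_l,Y_l-\beta_0X_l)$ are then independent normal with covariance $\operatorname{diag}(1+w_1,\ 1+w_2+h^2)$, whatever the value of $(\beta_0,\beta_1)$. The remaining data are informative only through $\widehat\beta\mid S\sim\mathrm N(\beta,1/S)$. Note also that

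$$\operatorname{var}(\bar\delta_l\mid\beta_1)=w_1,\qquad \operatorname{var}(\bar\gamma_l\mid\beta_1)=w_2+h^2+\beta_1^2(1+w_1)\le w_2(1+w_1)^2. \tag{26}$$

*Proof of (9).* Set $\beta_0=0$, $w_1=c_1/(2\sqrt k)$ and $w_2=2c_2/(9\sqrt k)$, so that $h^2=c_1c_2/(9k)\le1/9$. Give $\beta_1$ the density $h^{-1}\cos^2(\pi\beta_1/2h)$, whose Fisher information is $\pi^2/h^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the sample and prior information. Applied given $S$, it yields the bound

$$\mathbb E\frac1{S+\pi^2/h^2}\ge\mathbb E\frac1S-\frac{\pi^2}{h^2}\mathbb E\frac1{S^2}=\frac1{N-2}\Big(1-\frac{\pi^2}{h^2(N-4)}\Big).$$

By (26), the prior probability outside $\mathbf H(c_1,c_2)$ is at most $2\,\mathbb P(\chi^2_k>2k)\le2(2/e)^{k/2}$. Truncating an estimator to $[-h,h]$ does not increase its loss on the prior support, and bounds that loss by $4/9$. The maximum risk on $\mathbf H(c_1,c_2)$ is therefore at least the Bayes risk minus $(2/e)^{k/2}$. This proves (9).

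*Upper bound in (10).* Put $\ell=\sqrt{(1-\alpha)c_1c_2}$. Fix $\epsilon\in(0,1)$, and take $w_j=(1-\epsilon)c_j/\sqrt k$ and $\beta_0\sim\mathrm N(0,1)$. Let $\ell\beta_1/h$ have the least favorable prior for $\varrho(\ell)$.

Given $(X,Y)$, we have $\beta_0\sim\mathrm N(\bar\beta_0,u_0)$ independently of $\beta_1$, where $u_0^{-1}=1+\|X\|^2/(1+w_2+h^2)$. Put $u_1=u_0+1/S$. Then $\widehat\beta-\bar\beta_0$ equals $\beta_1$ plus independent $\mathrm N(0,u_1)$ noise. Given the data and $\beta_1$, the coefficient $\beta$ has mean and variance

$$\widehat\beta-\frac{\widehat\beta-\bar\beta_0-\beta_1}{Su_1}\qquad\text{and}\qquad\frac{u_0}{Su_1}.$$

The Bayes risk is consequently

$$\mathbb E\left[\frac{u_0}{Su_1}+\frac{r(h/\sqrt{u_1})}{S^2u_1}\right],$$

where $r(l)$ is the Bayes risk for a unit-variance normal mean distributed as $l\beta_1/h$. The function $r$ is continuous, and $r(\ell)=\varrho(\ell)$.

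Now $ku_0\to_p1$, $S/N\to_p1$ and $h/\sqrt{u_1}\to_p(1-\epsilon)\ell$. By Fatou's lemma, $N-2$ times the Bayes risk has lower limit at least $1-\alpha+\alpha\,r((1-\epsilon)\ell)$.

By (26), the event that $\theta\notin\mathbf H(c_1,c_2)$ or $|\beta|>n$ has exponentially small prior probability. After an estimator is truncated to $[-n,n]$, this event contributes $o(1/n)$ to its Bayes risk, by the Cauchy–Schwarz inequality. Letting $\epsilon\to0$ gives $\limsup\Delta_n^*\le\alpha[1-\varrho(\ell)]$.

*Attainment in (10).* Let $\psi$ be the minimax estimator of a normal mean in $[-\ell,\ell]$. It is a posterior mean under a bounded prior, so it is bounded and Lipschitz. Take $T=\widetilde\beta-\sqrt{\rho/S}\,\widehat\sigma\psi(t/\widehat\sigma)$. By (12),

$$\Delta(\theta,T)=\widetilde{\mathbb E}\left[\rho\left\{1-\big(\widehat\sigma\psi(t/\widehat\sigma)-\xi\big)^2\right\}\right].$$

Uniformly on $\mathbf H(c_1,c_2)$, we have $\rho\to_p\alpha$ and $\widehat\sigma\to1$ in $L^4$. By (11), also uniformly, $\xi^2\le\ell^2+o_p(1)$ and $\widetilde{\mathbb E}\xi^4\le\mu_y^2\,\widetilde{\mathbb E}(1-C)^2=O(1)$. The risk of $\psi$ is continuous, and is at most $\varrho(\ell)$ on $[-\ell,\ell]$. Hence $\liminf\inf_{\mathbf H}\Delta(\theta,T)\ge\alpha[1-\varrho(\ell)]$. ■

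**Proof of Theorem 5:** We first bound the gain of the weight $\lambda_2$. For $i,j\le s$, equation (18) gives

$$e^{-(iJ+jI)/a}\le\frac{\overline{\mathbb E}\,\Lambda_1^i\Lambda_2^j}{M_{i,j}}\le\Big(1+\frac Jm\Big)^{-i}\Big(1+\frac Im\Big)^{-j}$$

and

$$\frac{\overline{\mathbb E}\,\Lambda_1^{2i}\Lambda_2^{2j}}{(\overline{\mathbb E}\,\Lambda_1^i\Lambda_2^j)^2}\le\frac{(b+i)_i\,(b+\frac12+j)_j}{(b)_i\,(b+\frac12)_j}\le e^{2s^2/b}.$$

Minkowski's inequality then yields $\overline{\mathbb E}\lambda_2^2\le e^{2s^2/b}(\overline{\mathbb E}\lambda_2)^2$.

Let $F(u)=\sum_{i\in\mathcal S}i(1+u/m)^{-i}$, so that $\overline{\mathbb E}\lambda_2\le F(I)F(J)/\Xi$. Clearly $F(u)\le2s$. For $0<z<1$ and $i$ a power of two, $iz^i\le2\sum_{i/2<l\le i}z^l$. Summing over $i$ shows that $uF(u)\le2m$. Thus

$$\big(1+KI(J+\tfrac12)\big)F(I)F(J)\le4s^2+2Km(2m+s),$$

and so $(1+KI(J+\frac12))\overline{\mathbb E}\lambda_2^2\le\overline{\mathbb E}\lambda_2$.

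We have $\widetilde{\mathbb E}J=\mu_x/2$ and $\widetilde{\mathbb E}I\le\mu_y/2$. By Lemma 3 and Jensen's inequality, the gain of $\lambda_2$ is at least

$$\frac k{(n-2)\,\Xi}\ \max_{i,j\in\mathcal S}\ ij\,\exp\Big(-\frac{i\mu_x+j\mu_y}{n-2}\Big)>0 . \tag{27}$$

Under (5), $\Xi=O(n)$ and $s/\sqrt k$ has a positive limit. On $\mathbf H(c_1,c_2)$, take $i$ and $j$ to be the largest elements of $\mathcal S$ not exceeding $\sqrt k/c_1$ and $\sqrt k/c_2$. The exponential in (27) is then at least $e^{-2}$, and

$$ij\ge\frac{\min\{s^2,k\}}{4c_1c_2}.$$

So (27) is at least a positive constant divided by $c_1c_2$, uniformly in the radii.

The expression (8) is concave in $\lambda$, and is not reduced by truncating $\lambda$ at one. The gain of the stated weight is therefore at least $0.99$ times that of $\lambda_1$ plus $0.01$ times that of $\lambda_2$. Both gains are positive, and $0.99\times0.764>0.75$. All three claims follow. ■

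**Proof of Theorem 6:** Set $\sigma=1$. Equations (11) and (14) are conditional on $x$, so they remain valid. Put $D_L=t^2+LW$ and $\mathcal E=\{S\ge v_*N/2\}$. The reduction in MSE is a positive multiple of

$$\mathbb E\Big[1_{\mathcal E}\,\frac\rho S\,G\Big],\qquad G=\mathbb E\Big(\frac2{D_L}-\frac{5t^2}{D_L^2}\,\Big|\,x\Big). \tag{28}$$

For $k\ge10$ and $d\ge k-1$, (F1) gives

$$\mathbb E\,\chi^2_d(\eta)^{-2}=\mathbb E\frac1{(d-2+2I)(d-4+2I)}\le\min\Big\{\frac4{k^2},\frac1{\eta^2}\Big\}\le\frac9{(k+\eta)^2}. \tag{29}$$

Since $x'x\le n$, equation (11) gives $\xi^2+\eta\ge\mu_yv_*N/(2n)$ on $\mathcal E$. As $L\ge1$, on $\mathcal E$ we have

$$G\ge-3\,\mathbb E(1/D\mid x)\ge-\frac9{k+\mu_yv_*N/(2n)},\qquad \frac\rho S\le\frac2{v_*N}.$$

Let $\mathcal F=\mathcal E\cap\{V\ge v_*(k-1)/2\}$ and $q=L/90\ge1$. On $\mathcal F$, equation (11) gives $\xi^2\le\eta S/V\le q\eta$. Hence $1+\xi^2\le q(k+\eta)$ and $\mathbb E(D_L\mid x)\le2L(k+\eta)$. By Jensen's inequality and (29), on $\mathcal F$,

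$$G\ge\frac1{L(k+\eta)}-\frac{45q}{L^2(k+\eta)}\ge\frac1{2L(k+\mu_y)},\qquad \frac\rho S\ge\frac{v_*(k-1)}{2n^2}.$$

For large $n$, the expectation in (28) is therefore at least

$$\frac{C_1\mathbb P(\mathcal F)-C_2\mathbb P(\mathcal F^c)}{n(k+\mu_y)},$$

where $C_1,C_2>0$ depend only on $\alpha$ and $v_*$.

Both $S$ and $V$ have the form $x'\Pi x$ for a nonrandom projection $\Pi$, with ranks $N$ and $k-1$. Such a form has mean at least $v_*\operatorname{rank}(\Pi)$. Its variance is at most a universal constant times $\|\Pi\,\mathbb Ex\|^2+\operatorname{tr}\Pi^2\le2n$, because the $x_i$ are independent and bounded. Chebyshev's inequality gives $\mathbb P(\mathcal F^c)=O(1/n)$ uniformly, so (28) is positive for all large $n$. ■
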